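# Characterizing the Dynamical Defects of Distributed Operators via Lyapunov Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

To generalize to new poses, a model needs an internal account of how its inputs transform. Distributed operators provide one by letting each transformation act on the whole latent code. They are known to work for finite groups acting linearly on pixels. Here we determine their reach for an arbitrary finite family of smooth invertible transformations of a data manifold. We prove that the reconstruction and equivariance errors can both be made arbitrarily small if and only if random compositions of the transformations and their inverses have Lyapunov exponent zero. We also determine the least possible equivariance error, up to a factor of two, from the Jacobians of the transformations. Cyclic shift operators always come within this factor of the best orthogonal operators. A positive exponent also defeats every variational autoencoder with invertible latent operators, linear or not. As a consequence in ergodic theory, a smooth volume-preserving action is weakly compact exactly when this exponent vanishes, so its vanishing is an invariant of orbit equivalence.

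## 1 Introduction

Someone who has watched one flag ripple can picture the same ripple on a flag they have never seen. They have learned the transformation separately from the object. Disentanglement aims to give models this ability, and Higgins et al. (2018) formalized it as equivariance: transforming an input should amount to applying a known operator to its code.

Bouchacourt, Ibrahim and Deny (2021) showed that confining such an operator to a dedicated subspace forces discontinuities in the encoder. They proposed *distributed* operators instead. They proved that one operator, a repeated cyclic shift, represents every finite cyclic group that permutes pixels freely, and they stacked shifts to handle several transformations. They left open what happens for transformations that are not linear in image space, naming local deformations, compositional transformations and out-of-plane rotations. The character theory behind their result does not apply to these.

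We answer this question for smooth transformations. Any single transformation, however chaotic, can be represented by a shift operator to any accuracy. The same holds for any commuting family. Yet two shears, or three arbitrarily gentle deformations, can leave an error that no increase in latent dimension removes. We call this error a *dynamical defect*. We show that it is present exactly when random compositions stretch the data manifold at an exponential rate, and we find its size within a factor of two. The result needs no Lie group structure, volume preservation, ergodicity or hyperbolicity.

## 2 Limitations of Distributed Operators

**Data and transformations.** The data lie on a closed connected $C^\infty$ manifold $M$ of dimension $d\ge1$, embedded in pixel space. We write $\operatorname{dist}$ for its Riemannian distance and $dx$ for its volume. The transformations are $C^\infty$ diffeomorphisms $\phi_s$ of $M$, indexed by a finite set $S$. Labels come in pairs $s\ne\bar s$ with $\phi_{\bar s}=\phi_s^{-1}$.

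A training pair $(x,\phi_sx)$ is obtained by drawing $x$ from a probability measure $\mu=\rho\,dx$, and then $s$ with probability $a_s(x)$. The functions $\rho$ and $a_s$ need only be measurable. We assume that a pair and its reverse are equally likely:

$$(\phi_s)_*(a_s\mu)=a_{\bar s}\mu. \tag{1}$$

Any distribution of pairs in which $x$ has a density satisfies (1) once the reversed pairs are added. Both members of a pair then have law $\mu$.

**Definition 1.** A *model* consists of a measurable encoder $f$ from $M$ to the unit sphere of $\mathbb R^N$, an orthogonal matrix $\psi_s$ for each $s$, and a template $c_i\in M$ for each latent unit. Its *reconstruction error* and *equivariance error* are

$$\mathcal R=\mathbb E\sum_i f_i(x)^2\operatorname{dist}(x,c_i),\qquad \mathcal E=\tfrac12\,\mathbb E\,|f(\phi_sx)-\psi_sf(x)|^2 .$$

The *dynamical defect* is

$$e^*=\lim_{\delta\downarrow0}\ \inf\{\mathcal E:\mathcal R\le\delta\},$$

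where the infimum runs over models of all dimensions $N$.

The decoder here is $D(z)=\sum_i z_i^2c_i$. For images of unit norm,

$$\sum_i f_i(x)^2|x-c_i|^2=2\langle x,\,x-D(f(x))\rangle,$$

so $\mathcal R$ is small exactly when the usual pixel error is small. Some condition on the decoder is needed, since otherwise the code could be squeezed into a tiny region and $\mathcal E$ would be meaningless. Sec. 3.3 treats other decoders.

A *shift model* is one in which $\psi_s=L_s^{-1}\Psi L_s$. Here the $L_s$ are permutation matrices, and $\Psi$ is block diagonal with $N/K$ copies of the cyclic shift of some order $K$. Products of such operators alternate shifts with linear layers, as in the stacked model of Bouchacourt et al. We write $e^*_{\rm shift}$ for the defect over shift models.

**A simple failure case.** Consider a blob of fixed shape whose position is uniform on the torus $\mathbb R^2/\mathbb Z^2$. We move it by the shears

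$$(u,v)\mapsto(u+2v,\,v),\qquad (u,v)\mapsto(u,\,v+2u)$$

and their inverses, each with probability $1/4$. Call the four matrices $A_s$, and let $b(\xi)$ be the norm of the Fourier coefficient of $f$ at $\xi\in\mathbb Z^2$. Whatever the operators,

$$1-\mathcal E\le\tfrac14\sum_s\sum_\xi b(\xi)\,b(A_s^{\top}\xi).$$

The shears generate a free group, which acts on $\mathbb Z^2\setminus\{0\}$ with cyclic stabilizers. The averaging operator on this set therefore has norm at most $\sqrt3/2$, its norm on the free group (Kesten, 1959). Splitting each $f_i$ according to whether $\operatorname{dist}(x,c_i)\le\delta$ gives $b(0)\le C\delta+\sqrt{\mathcal R/\delta}$. Hence $b(0)\to0$ as $\mathcal R\to0$, and

$$e^*\ge1-\sqrt3/2 .$$

This is the classical mechanism behind the expanders of Margulis (1973). It depends on the linearity of the shears. We next treat general transformations.

## 3 Characterizing the Dynamical Defects

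### 3.1 An Exact Criterion for Distributed Disentanglement

The training distribution defines a random walk on the data. We draw $x_0$ from $\mu$, choose $s_t$ with probability $a_{s_t}(x_{t-1})$, and set $x_t=\phi_{s_t}x_{t-1}$. By (1), the walk is stationary and reversible. Its *Lyapunov exponent* is

$$\lambda=\lim_{n\to\infty}\frac1n\,\mathbb E\log\|A_n\|,\qquad A_n=D(\phi_{s_n}\circ\dots\circ\phi_{s_1})(x_0).$$

The limit exists by subadditivity. It is nonnegative because $\|A_n\|$ and $\|A_n^{-1}\|$ have the same law.

A *flag* in $T_xM$ is a nested sequence of subspaces, one of each dimension. An *invariant flag field* is a measurable family of probability measures $\vartheta_x$ on these flags such that $D\phi_s(x)$ carries $\vartheta_x$ to $\vartheta_{\phi_sx}$ for almost every training pair.

**Theorem 1.** *The following are equivalent.*

1. *There are models with arbitrarily small errors: $e^*=0$.*
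2. *There are shift models with arbitrarily small errors: $e^*_{\rm shift}=0$.*
3. *The Lyapunov exponent vanishes: $\lambda=0$.*
4. *There is an invariant flag field.*

### 3.2 The Shift Operator for Nonlinear Transformations

Theorem 1 comes from a quantitative statement. An invertible linear map $A$ between Euclidean spaces acts isometrically on square-integrable functions by

$$(A_*u)(v)=|\det A|^{-1/2}u(A^{-1}v).$$

Define the *tangent defect*

$$\beta=\inf_u\ \tfrac12\,\mathbb E\,\big\|u_{\phi_sx}-D\phi_s(x)_*u_x\big\|^2,$$

where $u$ runs over measurable fields of unit vectors $u_x\in L^2(T_xM)$. One can picture $u_x^2$ as a cloud of infinitesimal perturbations of $x$. Then $\beta$ measures how well clouds can be chosen so that the Jacobians carry them onto one another. No latent space appears in its definition.

**Theorem 2.** *For every data manifold, family of transformations and training distribution as above,*

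$$\frac\beta2\ \le\ e^*\ \le\ e^*_{\rm shift}\ \le\ \beta .$$

*The upper bound can be achieved with smooth encoders.*

In particular, learning the operators freely can never reduce the defect of the shift operator by more than half.

The lower bound is the main step (App. B). A model associates with each image a cloud of nearby images that it confuses with it, and equivariance makes the transformations nearly permute these clouds. We would like to replace each transformation by its Jacobian. However, the clouds may be arbitrarily thin, curved and irregular, so a second-order displacement can move a cloud entirely off itself.

We therefore study a self-adjoint operator on pairs of nearby images. Its norm is controlled by the volume of the pairs that stay close for a long time. Yomdin's theory bounds this volume in terms of Jacobians, regardless of the shape of any cloud.

We construct the shift models in App. C and deduce Theorem 1 in App. D.

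### 3.3 Mathematical Impossibility for Other Autoencoders

The obstruction extends beyond the decoder of Definition 1.

**Corollary 3.** *If $\lambda>0$, there is $\varepsilon_0>0$, depending only on the data and the transformations, with the following properties.*

*(a) Let $q_x$ be a stochastic encoder whose laws have densities with respect to one $\sigma$-finite measure on a standard Borel space $Z$. Let $c:Z\to M$ be a measurable decoder, and let the $\psi_s$ be arbitrary Borel bijections of $Z$. Then, with $z\sim q_x$,*

$$\mathbb E\operatorname{dist}(x,c(z))+\mathbb E\,\mathrm{KL}\big(q_{\phi_sx}\,\|\,(\psi_s)_*q_x\big)\ge\varepsilon_0 .$$

*(b) Let $f:M\to\mathbb R^N$ be any measurable encoder, and let the $\psi_s$ be orthogonal. Let the decoder be $D=h\circ W$, where $W\ne0$ is linear and $h$ is a $1$-Lipschitz map into pixel space. Then*

$$\mathbb E\,|D(f(x))-x|+\|W\|_F\,\big(\mathbb E\,|f(\phi_sx)-\psi_sf(x)|^2\big)^{1/2}\ge\varepsilon_0 .$$

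Part (a) covers variational autoencoders with continuous or categorical latents. Part (b) covers ReLU decoders of any width and depth for which the product of the Frobenius norms of the layers stays bounded. The proof is in App. E.

## 4 Illustration of the Criterion

### 4.1 Transformations without a Defect

**Single, commuting and solvable transformations.** Let $\Gamma$ be the group generated by the $\phi_s$, and let $p$ be a finitely supported probability on $\Gamma$. Let $u_x^2$ be the density of $Dg(x)^{-1}v$, where $g\sim p$ and $v$ is a standard Gaussian vector in $T_{gx}M$. The squares of $u_{\phi_sx}$ and $D\phi_s(x)_*u_x$ are mixtures of the same Gaussians, with weights $p(g)$ and $p(g\phi_s)$. By Cauchy–Schwarz,

$$\langle u_{\phi_sx},D\phi_s(x)_*u_x\rangle\ge\sum_g\sqrt{p(g)\,p(g\phi_s)} . \tag{2}$$

If $\Gamma$ is amenable, taking $p$ uniform on Følner sets gives $\beta=0$. This includes any single local deformation. It also includes scenes in which each object undergoes its own deformation, since these deformations commute.

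**Out-of-plane rotations.** Suppose that a compact Lie group acts smoothly on $M$, as $SO(3)$ does when a view determines the object and its pose. The action preserves a Riemannian metric, so $\lambda=0$ for any finite set of rotations. Independent rotations of several objects are covered in the same way.

### 4.2 Transformations with a Defect

**Two shears.** In the example of Sec. 2, optimizing (2) over $p$ gives $\beta\le1-\sqrt3/2$, again by Kesten's theorem. Hence

$$e^*=e^*_{\rm shift}=\beta=1-\sqrt3/2,$$

and the upper bound in Theorem 2 is sharp.

**Arbitrarily gentle deformations.** On the same torus, choose uniformly among the maps

$$(u,v)\mapsto(u+\epsilon\sin2\pi v,\ v),\qquad (u,v)\mapsto(u,\ v+\epsilon\sin2\pi u),$$

a small ergodic translation, and their inverses. The translation forces an invariant flag field to be a constant measure on the projective line. Invariance under the first map concentrates this measure on the horizontal direction. Invariance under the second concentrates it on the vertical direction. Thus no such field exists, and $e^*>0$ for every $\epsilon\neq0$.

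### 4.3 Insight into Smooth Group Actions

An action of a countable group $\Gamma$ preserving $\mu$ is *weakly compact* (Ozawa and Popa, 2010, Definition 3.1) if there is a net of nonnegative functions $\eta\in L^2(\mu\times\mu)$ such that:

- both marginals of $\eta^2\,d\mu\,d\mu$ equal $\mu$;
- $\iint|b(x)-b(y)|^2\eta^2\,d\mu\,d\mu\to0$ for every bounded measurable $b$;
- $\|\eta\circ(g\times g)-\eta\|\to0$ for every $g\in\Gamma$.

This property is central to Ozawa and Popa's uniqueness theorem for Cartan subalgebras. Its definition is purely measure-theoretic, but for smooth actions it can be read from the derivatives.

**Corollary 4.** *Let a finitely generated group act on $M$ by $C^\infty$ diffeomorphisms preserving $\mu=\rho\,dx$. Let $\lambda$ be the exponent of the uniform walk on a finite set of generators and their inverses.*

*(a) The action is weakly compact if and only if $\lambda=0$.*

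*(b) Suppose that two such actions, possibly of different groups on different manifolds, are orbit equivalent: a measure-space isomorphism carries orbits onto orbits. Then their exponents are both zero or both positive.*

*(c) If $\lambda>0$, then $L^\infty(M,\mu)\rtimes\Gamma$ fails the weak\* completely bounded approximation property.*

The proof is in App. E.

## 5 Discussion

Much of the theory of latent operators concerns exact equivariance. Smooth actions of compact Lie groups on closed manifolds embed in orthogonal representations (Mostow, 1957; Palais, 1957), and Kvalheim and Arathoon (2023) study which flows embed in linear ones. Koyama et al. (2024) learn linear latent actions from data, and Dinh and Deny (2026) apply latent operators to object recognition. Dym et al. (2024) prove topological obstructions to continuous canonicalization. The defects found here are of a different kind: they persist for discontinuous encoders and for errors measured on average.

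The closest mathematical work concerns rigidity of group actions. Ozawa and Popa (2010) and Ozawa (2012) treat algebraic examples such as $SL_2(\mathbb Z)$ acting on the torus. Ioana and Shalom (2013) relate rigidity on homogeneous spaces to invariant measures on a projective space. DeWitt and Dolgopyat (2025) prove an essential spectral gap for nonlinear conservative systems that expand every covector on average. These last two approaches use the absence of invariant measures on tangent or cotangent directions. An exact criterion must also handle systems in which some directions are neutral, and App. B does so.

Several of our tools are borrowed. Taking square roots of density operators is standard in the study of weak compactness. Lemma 5 is a version, for arbitrary words, of estimates of Yomdin (1987) and Kozlovski (1998); see also Kifer and Yomdin (1988). The link between zero exponents and invariant measures goes back to Furstenberg (1963) and Ledrappier (1986), so the equivalence of conditions 3 and 4 in Theorem 1 should be regarded as classical. App. C uses the extension of Maharam (1964) and the approximation by permutations of Halmos (1944). To our knowledge, Theorem 2, the resulting criterion for models, and Corollary 4 are new.

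Some questions remain. We give no bound on the latent dimension needed for a prescribed error. Our operators represent the individual transformations and are not required to satisfy the relations of $\Gamma$ exactly. For a decoder known only to be Lipschitz, Corollary 3(b) gives a bound of order $N^{-1/2}$, and we do not claim a dimension-free one. Finally, we do not know whether $e^*=\beta$ always holds, or how far the $C^\infty$ assumption can be weakened.

# Appendix

## A Prerequisites in Operator Theory and Smooth Dynamics

**Notation.** We set $a_s=0$ wherever $\rho=0$, and define

$$J_s=|\det D\phi_s|,\qquad \alpha_s(x)=\sqrt{a_s(x)\,a_{\bar s}(\phi_sx)} .$$

Condition (1) says that $(a_{\bar s}\rho)(\phi_sx)J_s(x)=(a_s\rho)(x)$ almost everywhere. Hence

$$\alpha_{\bar s}(\phi_sx)=\alpha_s(x),\qquad \alpha_s(x)\,J_s(x)^{1/2}\rho(\phi_sx)^{1/2}=a_s(x)\,\rho(x)^{1/2}. \tag{3}$$

Let $U_s$ be the orthogonal operator on $L^2(M,dx)$ given by $(U_sh)(\phi_sx)=J_s(x)^{-1/2}h(x)$.

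For a linear map $A$ with singular values $\sigma_1,\dots,\sigma_d$, put

$$\Lambda(A)=\prod_i\max(1,\sigma_i)=\max_{0\le j\le d}\|\wedge^jA\| .$$

This quantity is submultiplicative. For a word $w=(s_1,\dots,s_n)$, we write $\phi_w=\phi_{s_n}\circ\dots\circ\phi_{s_1}$, $J_w=|\det D\phi_w|$ and $\Lambda_w=\Lambda(D\phi_w)$.

Let $\chi$ denote the square root of the standard Gaussian density on any tangent space. A Gaussian integral gives

$$\langle A_*\chi,\chi\rangle=\prod_i\Big(\frac{2\sigma_i}{1+\sigma_i^2}\Big)^{1/2}\ge\prod_i\min(\sigma_i,\sigma_i^{-1})^{1/2}=\frac{|\det A|^{1/2}}{\Lambda(A)} . \tag{4}$$

**The Araki–Yamagami inequality.** For a Hilbert–Schmidt operator $F$, write $[F]=(FF^*)^{1/2}$. Araki and Yamagami (1981) proved that, in Hilbert–Schmidt norm,

$$\|[F]-[F']\|_2\le\sqrt2\,\|F-F'\|_2 . \tag{5}$$

If $U$ and $U'$ are unitary, then $[UFU']=U[F]U^{-1}$.

**The Yomdin–Gromov algebraic lemma.** Fix $r\ge2$. A *$j$-cell* is a $C^r$ map from $(0,1)^j$ to a Euclidean space whose derivatives of orders $1,\dots,r$ have norm at most $1$.

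Consider a semialgebraic subset of $[-b,b]^m$ of dimension at most $j$, described by at most $b$ polynomials of degree at most $b$. The lemma states that this set is the union of the images of at most $C(r,m,b)$ $j$-cells (Yomdin, 1987; Gromov, 1987; see Pila and Wilkie, 2006, for a full proof).

**Points that stay close.** Let $B_w(x,\delta)$ be the set of $y$ such that $\operatorname{dist}(\phi_{w'}x,\phi_{w'}y)\le\delta$ for every prefix $w'$ of $w$, including the empty word and $w$ itself.

**Lemma 5.** *For every $\gamma>0$ there are $\delta>0$ and $C$ such that, for all $x$ and all words $w$ of any length $n$,*

$$\int_{B_w(x,\delta)}\Lambda_w(y)\,dy\le Ce^{\gamma n}.$$

*Proof.* Constants denoted $C_r$ depend only on $r$ and $d$. Let $1\le j\le d$.

*One step.* Suppose that $h:(0,1)^j\to\mathbb R^d$ is $C^r$ and $\|D^rh\|\le T$, with $T\ge1$. We claim that $\{|h|\le1\}$ is covered by the images of at most $C_rT^{j/r}$ $C^r$ maps $\theta:(0,1)^j\to(0,1)^j$ for which $h\circ\theta$ is a cell.

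Covering the cube by subcubes of side $T^{-1/r}$ and rescaling reduces the claim to $T=1$. Write $h=p+e$, where $p$ is the Taylor polynomial of degree $r-1$ at the center. The derivatives of $e$ of orders $0,\dots,r$ are bounded by $C_r$.

Apply the algebraic lemma to the graph of $p$ over $\{|p|\le1+C_r\}$. This gives boundedly many cells $(\theta,p\circ\theta)$, and the maps $\theta$ cover $\{|h|\le1\}$. The derivatives of $h\circ\theta=p\circ\theta+e\circ\theta$ are bounded by a constant $C_r$. A last subdivision makes these maps cells, proving the claim.

*Iteration.* Let $L\ge1$ bound all $\|D\phi_s\|$. Cut $w$ into blocks of length $q$. A final incomplete block only affects $C$, so we assume that $q$ divides $n$.

Express the blocks as maps $g_i$ in normal coordinates centered along the orbit of $x$ and magnified by $1/\delta$. For $\delta$ small in terms of $q$ and $r$, each $g_i$ is defined on the ball of radius $1+\sqrt d$. Its derivatives of orders $1,\dots,r$ there are at most $2L^q$, since those of order at least two are $O(\delta)$.

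A cell $\sigma$ that meets the unit ball lies in this larger ball. By the chain rule, $\|D^r(g_i\circ\sigma)\|\le C_rL^q$. Apply the claim at each block, discarding cells that miss the unit ball. The number of cells grows by a factor of at most $C_rL^{qd/r}$ per block. Choose $r$ with $L^{d/r}\le e^{\gamma/2}$, then $q$ with $C_r\le e^{\gamma q/2}$, and then $\delta$.

Let $g$ be the composition of the $g_i$, and let $B$ be the set $B_w(x,\delta)$ in the initial coordinates. For an initial cell $\sigma$, we have covered $\sigma^{-1}(B)$ by at most $e^{\gamma n}$ maps $\theta$ for which $g\circ\sigma\circ\theta$ is a cell. The $j$-dimensional Jacobian of a cell is at most $1$. The area formula therefore gives

$$\int_{\sigma^{-1}(B)}\|\wedge^jD(g\circ\sigma)\|\le e^{\gamma n}.$$

*Integration.* We have $\Lambda(Dg)\le\sum_I|(\wedge^{|I|}Dg)\,e_I|$, where $e_I$ runs over the coordinate multivectors. The empty index contributes $1$. For every other $I$, slice the unit ball by planes parallel to $e_I$, and cover each slice by boundedly many isometric affine cells. The last display and Fubini's theorem bound the integral over $B$. Returning to $M$ costs a constant factor. ∎

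## B Dynamical Defects: Formal Proof of the Lower Bound

We allow more general models here. The latent space is a real space $L^2(Z,\zeta)$, where $\zeta$ is a $\sigma$-finite measure on a standard Borel space. The encoder takes unit values, the $\psi_s$ are orthogonal, and the templates form a measurable map $c:Z\to M$. The reconstruction error is

$$\mathcal R=\mathbb E\int f(x)(z)^2\operatorname{dist}(x,c(z))\,d\zeta(z).$$

Definition 1 is the case of counting measure on a finite set.

**Proposition 6.** *Along any sequence of such models with $\mathcal R\to0$, we have $\liminf\mathcal E\ge\beta/2$.*

### B.1 Removing the Latent Space

For $k\in L^2(M\times M)$, define the bounded quadratic form

$$\mathcal A(k)=\sum_s\iint\sqrt{(\alpha_sJ_s)(x)\,(\alpha_sJ_s)(y)}\ \ k(x,y)\,k(\phi_sx,\phi_sy)\,dx\,dy .$$

**Lemma 7.** *A sequence of models with $\mathcal R\to0$ gives real symmetric kernels $k$ such that:*

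1. *the measure $\pi=k^2\,dx\,dy$ has both marginals equal to $\mu$;*
2. *$\operatorname{dist}(x,y)\to0$ in $\pi$-probability, and $\int|b(x)-b(y)|^2d\pi\to0$ for every bounded measurable $b$;*
3. *$\mathcal A(k)\ge1-2\mathcal E-o(1)$.*

*Proof.* Define $F:L^2(Z)\to L^2(M)$ by $(Fz)(x)=\rho(x)^{1/2}\langle f(x),z\rangle$. Let $k=[F]$, identified with its kernel. We also identify bounded functions with multiplication operators. For bounded $b$,

$$\operatorname{tr}(bk^2)=\operatorname{tr}(bFF^*)=\int b\,d\mu,$$

which proves statement 1.

If $b$ is real and Lipschitz, then after complexification

$$\|e^{ib}Fe^{-ib\circ c}-F\|_2^2\le\operatorname{Lip}(b)^2\operatorname{diam}(M)\,\mathcal R .$$

By (5), $\|e^{ib}ke^{-ib}-k\|_2\to0$. Equivalently, $\int|e^{ib(x)}-e^{ib(y)}|^2d\pi\to0$. Taking for $b$ the pixel coordinates, scaled into $[-1,1]$, shows that $\operatorname{dist}(x,y)\to0$ in probability.

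The rest of statement 2 follows for continuous $b$. It extends to bounded measurable $b$ by approximation in $L^2(\mu)$, because the marginals are fixed. In operator terms,

$$\|bk-kb\|_2\to0 . \tag{6}$$

By (1) and a change of variables,

$$\sum_s\big\|U_s\,a_s^{1/2}F\,\psi_s^{-1}-a_{\bar s}^{1/2}F\big\|_2^2=2\mathcal E .$$

Put $k_s=[a_s^{1/2}F]$. Inequality (5) eliminates the latent operators:

$$\sum_s\|U_sk_sU_s^{-1}-k_{\bar s}\|_2^2\le4\mathcal E . \tag{7}$$

Since $\sum_s\|k_s\|_2^2=1$, it follows that $\sum_s\langle U_sk_sU_s^{-1},k_{\bar s}\rangle\ge1-2\mathcal E$.

Now $k_s=[a_s^{1/2}k]$, because $FF^*=k^2$. By (6), $a_s^{1/2}k$ differs by $o(1)$ from the positive operator $a_s^{1/4}k\,a_s^{1/4}$. Applying (5) again gives

$$\|k_s-a_s^{1/4}k\,a_s^{1/4}\|_2\to0 .$$

Substituting $a_s^{1/4}k\,a_s^{1/4}$ for each $k_s$ turns the preceding sum of inner products into $\mathcal A(k)$. This proves statement 3. ∎

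### B.2 A Dual Description of the Tangent Defect

Let $L^2(TM)$ be the space of fields $u_x\in L^2(T_xM)$ with $\int\|u_x\|^2dx<\infty$. On this space, define

$$(Pu)_x=\sum_s\alpha_s(x)J_s(x)^{1/2}\,\big(D\phi_s(x)^{-1}\big)_*u_{\phi_sx}.$$

The operator $P$ is bounded and preserves nonnegativity. By (3), it is self-adjoint, and

$$1-\beta=\sup\{\langle Pu,u\rangle:\|u_x\|^2=\rho(x)\text{ a.e.}\}.$$

**Lemma 8.** *For every $\varepsilon>0$ there is a bounded measurable function $V\ge\varepsilon$ on $M$ such that*

$$\int V\,d\mu\le1-\beta+2\varepsilon,\qquad \|V^{-1/2}PV^{-1/2}\|\le1 .$$

*Proof.* For nonnegative $\omega\in L^1(M)$, let

$$\Theta(\omega)=\sup\{\langle Pu,u\rangle:\|u_x\|^2=\omega(x)\text{ a.e.}\}.$$

We may restrict to $u\ge0$, since $|\langle Pu,u\rangle|\le\langle P|u|,|u|\rangle$. The function $\Theta$ is nonnegative and positively homogeneous.

It is also superadditive. Indeed, for $u''=\sqrt{u^2+u'^2}$, pointwise Cauchy–Schwarz gives $\langle Pu'',u''\rangle\ge\langle Pu,u\rangle+\langle Pu',u'\rangle$.

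Finally, $\Theta$ is continuous. Writing $u=\omega^{1/2}\hat u$ with $\hat u$ a unit field, replacing $\omega$ by $\omega'$ moves $u$ by at most $\|\omega-\omega'\|_1^{1/2}$.

Thus $\{(\omega,t):\omega\ge0,\ t\le\Theta(\omega)\}$ is a closed convex cone in $L^1\times\mathbb R$. It contains $(\rho,1-\beta)$ but not $(\rho,1-\beta+\varepsilon)$. By Hahn–Banach, some functional $\tau t-\int V_0\omega$, with $V_0\in L^\infty$, is nonpositive on the cone and positive at the second point. Comparing the two points gives $\tau>0$, so we normalize $\tau=1$.

Then $\Theta(\omega)\le\int V_0\omega$ for all $\omega\ge0$. In particular $V_0\ge0$. Also $\int V_0\,d\mu<1-\beta+\varepsilon$. For $V=V_0+\varepsilon$, we obtain $|\langle Pu,u\rangle|\le\int V(x)\|u_x\|^2dx$ for every $u$, which is the norm bound. ∎

Fix such a $V$, and write $P_V=V^{-1/2}PV^{-1/2}$. For a word $w$ with orbit $x=x_0,\dots,x_n$, put

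$$G_s(x)=\frac{\alpha_s(x)J_s(x)}{\sqrt{V(x)V(\phi_sx)}},\qquad G_w(x)=\prod_{t=1}^nG_{s_t}(x_{t-1}).$$

Testing $P_V^n$ on the Gaussian field $\chi$ and using (4), we find

$$\sum_{|w|=n}\int\frac{G_w}{\Lambda_w}\,dx\le\sum_{|w|=n}\int G_wJ_w^{-1/2}\langle (D\phi_w)_*\chi,\chi\rangle\,dx=\langle P_V^n\chi,\chi\rangle\le\operatorname{vol}(M). \tag{8}$$

### B.3 From Tangent Vectors to Pairs of Images

Fix $\gamma>0$, take $\delta$ from Lemma 5, and let $\Delta=\{(x,y):\operatorname{dist}(x,y)\le\delta\}$. On $L^2(\Delta)$, with functions extended by zero, define

$$(Qh)(x,y)=\mathbf 1_\Delta(x,y)\sum_s\sqrt{G_s(x)G_s(y)}\ h(\phi_sx,\phi_sy).$$

This operator is bounded. It is self-adjoint because, by (3), the terms for $s$ and $\bar s$ are adjoint to each other.

**Lemma 9.** $\|Q\|\le e^\gamma$.

*Proof.* Let $h$ be bounded, with $\|h\|_2=1$. Expanding $Q^n$ gives

$$|\langle Q^nh,h\rangle|\le\|h\|_\infty^2\sum_{|w|=n}\iint_{y\in B_w(x,\delta)}\sqrt{G_w(x)G_w(y)}\,dx\,dy .$$

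The domain of integration is symmetric in $x$ and $y$, and

$$\sqrt{G_w(x)G_w(y)}\le\frac12\left(\frac{G_w(x)}{\Lambda_w(x)}\Lambda_w(y)+\frac{G_w(y)}{\Lambda_w(y)}\Lambda_w(x)\right).$$

Lemma 5 and (8) therefore bound the sum by

$$\sum_{|w|=n}\int\frac{G_w(x)}{\Lambda_w(x)}\int_{B_w(x,\delta)}\Lambda_w(y)\,dy\,dx\le Ce^{\gamma n}\operatorname{vol}(M).$$

Jensen's inequality for the spectral measure of $h$ now yields

$$|\langle Qh,h\rangle|^{2n}\le\langle Q^{2n}h,h\rangle\le C\operatorname{vol}(M)\,\|h\|_\infty^2\,e^{2\gamma n}.$$

Take $2n$-th roots and let $n\to\infty$. The dependence on $\|h\|_\infty$ disappears, leaving $|\langle Qh,h\rangle|\le e^\gamma$. Bounded functions are dense in $L^2(\Delta)$, so the lemma follows. ∎

*Proof of Proposition 6.* Keep $\varepsilon,V,\gamma,\delta$ fixed. For the kernels of Lemma 7, set

$$h(x,y)=\mathbf 1_\Delta(x,y)\,V(x)^{1/4}V(y)^{1/4}\,k(x,y).$$

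Since $\|k-\mathbf 1_\Delta k\|_2\to0$, we have

$$\langle Qh,h\rangle=\mathcal A(\mathbf 1_\Delta k)\ge1-2\mathcal E-o(1).$$

The marginals of $\pi$ give

$$\|h\|_2^2\le\int\frac{V(x)+V(y)}2\,d\pi=\int V\,d\mu .$$

Lemmas 8 and 9 imply

$$1-2\liminf\mathcal E\le e^\gamma(1-\beta+2\varepsilon).$$

Letting $\gamma$ and $\varepsilon$ tend to zero completes the proof. ∎

## C The Shift Operator: Formal Proof of the Upper Bound

We construct shift models with $\mathcal R$ arbitrarily small and $\mathcal E$ at most $\beta$ plus an arbitrarily small amount. We use repeatedly that both errors are continuous in $f$ for the mean-square distance under $\mu$. The same is true of the expression defining $\beta$, as a function of $u$.

**Step 1: shrinking the clouds.** Choose a field $u$ that nearly attains $\beta$. We may replace it by $|u|$. After an arbitrarily small mean-square change, we may also assume that every $u_x$ is supported in a ball of one fixed radius $b$.

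For small $r$, let $E_x(v)=\exp_x(rv)$. Define $f(x)\in L^2(M)$ by transporting $u_x$ through $E_x$, with the square-root Jacobian factor that preserves its norm. Take $Z=M$, $c(z)=z$ and $\psi_s=U_s$. Then $\mathcal R\le rb$.

As $r\to0$, the maps $E_{\phi_sx}^{-1}\circ\phi_s\circ E_x$ converge to $D\phi_s(x)$ in $C^1$ on bounded sets. The transports of $u_x$ by these maps therefore converge in $L^2$. This is clear for continuous functions, and extends by density because transport is isometric. Hence

$$\langle f(\phi_sx),U_sf(x)\rangle\to\langle u_{\phi_sx},D\phi_s(x)_*u_x\rangle .$$

By dominated convergence, $\mathcal E$ tends to the value attained by $u$. Fix a small $r$.

**Step 2: preserving measure.** On $M\times(0,\infty)$, the bijections

$$\tau_s(z,t)=(\phi_sz,\ t/J_s(z))$$

preserve $dz\,dt$. Let $\omega_T(t)=(Tt)^{-1/2}\mathbf 1_{[1,e^T]}(t)$, a unit vector of $L^2(0,\infty)$. Use the encoder $f(x)\otimes\omega_T$, the templates $c(z,t)=z$, and the operators $h\mapsto h\circ\tau_s^{-1}$. The error $\mathcal R$ is unchanged.

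For every $J>0$,

$$\|J^{1/2}\omega_T(J\,\cdot)-\omega_T\|^2\le2|\log J|/T .$$

Thus $(f(x)\otimes\omega_T)\circ\tau_s^{-1}$ differs from $U_sf(x)\otimes\omega_T$ by $O(T^{-1/2})$, uniformly in $x$. For large $T$, the change in $\mathcal E$ is as small as we wish.

**Step 3: passing to permutations.** Identify $M\times(0,\infty)$ with the real line as a measure space. Approximate the encoder by one taking finitely many values, each a nonnegative dyadic step function of unit norm and bounded support. Then approximate $c$ in measure, on these supports, by a dyadic step function. We obtain a finite family of disjoint dyadic intervals $I$ of equal length. All codes vanish outside their union, and the codes and templates are constant on each $I$.

Choose one label $s$ from each pair $\{s,\bar s\}$. The sets $\tau_s(I)$ are disjoint and have the same measure as $I$. They can therefore be approximated arbitrarily well by disjoint sets $I^s$ of exactly that measure, each a finite union of finer dyadic intervals.

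Take as latent units all dyadic intervals of one sufficiently fine length in a window containing every $I$ and $I^s$. Their normalized indicators form an orthonormal basis of a space $\mathbb R^N$ containing all codes. Unused units receive arbitrary templates.

Let $\psi_s$ be a permutation of the units that sends each $I$ onto $I^s$, and put $\psi_{\bar s}=\psi_s^{-1}$. On the codes, $\psi_s$ is arbitrarily close to $h\mapsto h\circ\tau_s^{-1}$. By (1), the contributions of $s$ and $\bar s$ to $\mathcal E$ are equal. Both errors have thus changed arbitrarily little.

**Step 4: passing to shifts.** Let $K$ be a common multiple of the orders of the $\psi_s$. Replace unit $i$ by units $(i,j)$, $j\in\mathbb Z/K$, each with activity $f_i/\sqrt K$ and template $c_i$. For each chosen label $s$, use the permutation

$$(i,j)\mapsto(\psi_s(i),\ j+1),$$

and use its inverse for $\bar s$. The errors are unchanged. Every cycle now has length exactly $K$, so every operator is conjugate to $\Psi$ by a permutation matrix.

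Finally, the encoder has nonnegative coordinates. We approximate them in $L^2(\mu)$ by smooth positive functions and normalize, which gives a smooth encoder. Together with Proposition 6, this proves Theorem 2. ∎

## D The Lyapunov Criterion: Formal Derivation

By Theorem 2, conditions 1 and 2 of Theorem 1 are each equivalent to $\beta=0$. It remains to connect $\beta$ to conditions 3 and 4. We use the forward–backward martingale argument of Lyons and Zheng (1988).

**Lemma 10.** *Let $X_t$ be a stationary reversible Markov chain with labelled steps. Let $\xi_t$ be the value, on step $t$, of a bounded function that changes sign when the step is reversed. Then $\xi_1+\dots+\xi_n$ is $O(\sqrt n)$ in $L^2$ and $o(n)$ almost surely.*

*Proof.* Put $b(X_0)=\mathbb E[\xi_1\mid X_0]$. The variables $\xi_t-b(X_{t-1})$ are bounded martingale differences. By reversibility, the variables $\xi_t+b(X_t)$ are bounded martingale differences in reversed time. The two sums add up to $2\sum_t\xi_t+b(X_n)-b(X_0)$, which gives the $L^2$ bound. The averages converge almost surely by Birkhoff's theorem, and the limit must be zero. ∎

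**Zero exponent implies $\beta=0$.** Take $V$ from Lemma 8 and test $P_V^n$ on the unit vector $\rho^{1/2}\chi$. By (3) and (4),

$$1\ge\mathbb E\left[\prod_{t=1}^n\big(V(x_{t-1})V(x_t)\big)^{-1/2}\exp\Big(-\tfrac12\sum_i|\log\sigma_i(A_n)|\Big)\right].$$

Jensen's inequality and stationarity give

$$\int\log V\,d\mu\ge-\frac1{2n}\,\mathbb E\sum_i|\log\sigma_i(A_n)| .$$

For any invertible $A$,

$$\sum_i|\log\sigma_i(A)|\le d\log\big(\|A\|\,\|A^{-1}\|\big)+\big|\log|\det A|\big| .$$

For $A=A_n$, the first term has expectation $2d\lambda n+o(n)$ by reversibility. The second has expectation $O(\sqrt n)$ by Lemma 10. Therefore $\int\log V\,d\mu\ge-d\lambda$, and so $\int V\,d\mu\ge e^{-d\lambda}$. Letting $\varepsilon\to0$ in Lemma 8 yields

$$\beta\le1-e^{-d\lambda}.$$

**If $\beta=0$, there is an invariant flag field.** Take fields $u^j$ for which the expression defining $\beta$ tends to zero. Draw $d$ independent vectors with density $(u^j_x)^2$. They almost surely form a basis. Let $\vartheta^j_x$ be the law of the flag of their successive spans.

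The total variation distance between $D\phi_s(x)\vartheta_x^j$ and $\vartheta^j_{\phi_sx}$ is at most $d\,\|D\phi_s(x)_*u^j_x-u^j_{\phi_sx}\|$. Its mean over training pairs tends to zero.

The flag bundle is compact, so a subsequence of the measures $\mu(dx)\vartheta_x^j$ converges weakly. The limit has base marginal $\mu$ and can be written $\mu(dx)\vartheta_x$. Convergence persists after multiplication by $a_s(x)$, as one sees by approximating $a_s$ in $L^1(\mu)$ by continuous functions.

The action of $\phi_s$ on the flag bundle is continuous. It therefore carries $a_s\mu\,\vartheta$ to $a_{\bar s}\mu\,\vartheta$. By (1) and uniqueness of disintegration, $\vartheta$ is invariant.

**An invariant flag field implies $\lambda=0$.** Draw a flag at $x_0$ from $\vartheta_{x_0}$ and transport it along the walk. The resulting chain on the flag bundle is stationary and reversible.

In orthonormal bases adapted to the flags, each Jacobian is upper triangular. The logarithm of the absolute value of its $i$-th diagonal entry is bounded and changes sign when the step is reversed. By Lemma 10, almost surely the product of these entries over any subinterval of $[0,n]$ is at most $e^{o(n)}$ in absolute value, uniformly in the subinterval.

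Each entry of $A_n$ is a sum of at most $(n+2)^d$ terms, indexed by monotone sequences in $\{1,\dots,d\}$. Each term contains at most $d-1$ bounded off-diagonal factors and at most $d$ runs of diagonal factors. Hence $\|A_n\|\le e^{o(n)}$ almost surely. Since $n^{-1}\log\|A_n\|$ is uniformly bounded, we get $\lambda\le0$, and so $\lambda=0$. This completes the proof of Theorem 1. ∎

## E Additional Results

**Proof of Corollary 3.** Since $\lambda>0$, we have $\beta>0$. By Proposition 6, there is $\delta>0$ such that $\mathcal R\le\delta$ implies $\mathcal E\ge\beta/4$ for every model of App. B.

(a) Replace the reference measure by an equivalent probability measure. Then average its images under the countable group generated by the $\psi_s$, with positive weights. The resulting measure $\zeta$ dominates every $q_x$, and each $\psi_s$ preserves its null sets.

Set $f(x)=\sqrt{dq_x/d\zeta}$. Transport by $\psi_s$, weighted by the square root of the Radon–Nikodym derivative, is an orthogonal operator on $L^2(\zeta)$. It sends $f(x)$ to the square root of the density of $(\psi_s)_*q_x$. This defines a model with $\mathcal R=\mathbb E\operatorname{dist}(x,c(z))$.

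For probability densities, $\mathrm{KL}(p\,\|\,p')\ge\|\sqrt p-\sqrt{p'}\|^2$. Thus either $\mathcal R>\delta$, or the mean divergence is at least $2\mathcal E\ge\beta/2$.

(b) Let $\Pi$ be a measurable nearest-point map from pixel space to $M$. There is $\kappa$ such that $\operatorname{dist}(x,\Pi y)\le\kappa|x-y|$ for all $x\in M$ and all $y$. Suppose that $\mathbb E|D(f(x))-x|\le\delta/(2\kappa)$.

Apply the argument of (a) with

$$q_x=\mathcal N(f(x),\sigma^2I),\qquad c=\Pi\circ D,\qquad \sigma=\frac{\delta}{2\kappa\|W\|_F}.$$

The noise changes the output of $D$ by at most $\sigma\|W\|_F$ on average, so $\mathcal R\le\delta$. The mean divergence equals $\mathbb E|f(\phi_sx)-\psi_sf(x)|^2/(2\sigma^2)$, and it is at least $\beta/2$. The second term in (b) is therefore at least $\delta\sqrt\beta/(2\kappa)$. ∎

**Proof of Corollary 4.** (a) If $\lambda=0$, take models with $\mathcal R,\mathcal E\to0$ and apply Lemma 7. Set

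$$\eta(x,y)=\frac{|k(x,y)|}{\sqrt{\rho(x)\rho(y)}} .$$

Statements 1 and 2 of that lemma give the first two conditions of weak compactness. Here $k_s=|S|^{-1/2}k$, so (7) gives the third for the generators, and hence for all of $\Gamma$.

Conversely, given the functions $\eta$, take $f(x)=\eta(x,\cdot)\in L^2(\mu)$, $c(z)=z$ and $\psi_sh=h\circ\phi_s^{-1}$. Both errors tend to zero. Proposition 6 gives $\beta=0$, so $\lambda=0$.

(b) We recall why weak compactness depends only on the orbits. After an orbit equivalence, each element $\theta$ of the second group agrees with elements $g_i\in\Gamma$ on the pieces $M_i$ of a countable measurable partition. For every $m$, the three conditions of weak compactness give

$$\langle\eta\circ(\theta\times\theta),\eta\rangle\ge\sum_{i\le m}\iint_{M_i\times M_i}\eta(g_ix,g_iy)\,\eta(x,y)\,d\mu\,d\mu\ \longrightarrow\ \sum_{i\le m}\mu(M_i).$$

Letting $m\to\infty$ shows that the same net is almost invariant under $\theta$. The second action is thus weakly compact whenever the first is, and (a) applies.

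(c) In a finite von Neumann algebra with the weak\* completely bounded approximation property, the normalizer of every amenable subalgebra acts weakly compactly on that subalgebra (Ozawa, 2012, Theorem B). Applied to $L^\infty(M,\mu)$ inside the crossed product, this would make the action of $\Gamma$ weakly compact, contradicting (a). ∎
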